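# Universality of spline-based seasonal-trend decomposition with derivative penalties and an irrational period

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the decomposition of a field, sampled at fixed stations on the sphere and at $M$ equally spaced dates, into a trend and a periodic season. The decomposition minimizes a square loss plus two total-variation penalties, whose temporal operators are derivatives. Let $m$ be the larger of their two orders. We read the optimal decompositions at the samples and modulo constants.

We prove that this solution set is universal when $m\ge2$ and the period is an irrational multiple of the sampling step. Fix any positive weights, and suppose that there is one station or that both components use the same spatial operator. Every rational polytope is then affinely isomorphic to the solution set of some data, for all sufficiently large $M$. If $m\ge3$, the same holds for every nonempty bounded affine section of a product of moment cones of order $m$.

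At one station we prove a converse, which classifies the solution sets up to affine images, and we show that universality fails for rational periods and for $m=1$. We finish with two consequences for long records at one station with an irrational period. For $m=2$, non-uniqueness holds on open sets of data. For $m\ge3$, no Hölder exponent independent of $M$ controls the stability of a unique decomposition.

## 1 Introduction

Two colleagues are handed the same archive: sea levels read once an hour, with no gap, in a few harbours. It contains a tide whose period they know, and this period is in no simple ratio with the hour. They agree on a convex functional that splits the archive into a trend and a tide, they agree on its weights, and each runs a solver. Both reach the minimum. The two fits coincide, but the two tides do not, and their difference is not a constant. How complicated can the set of right answers be?

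The functional is that of Guillemet [Gui22]. Given stations $p_1,\dots,p_N\in\mathbb S^2$, dates $1,\dots,M$ and data $\mathbf Y\in\mathbb R^{N\times M}$, one minimizes

$$\mathcal J(F,G)=\sum_{i,j}\big(\mathbf Y_{ij}-F(p_i,j)-G(p_i,j)\big)^2+\alpha\|\mathcal D_{\rm t}F\|+\beta\|\mathcal D_{\rm s}G\| \tag{1.1}$$

over trends $F$ and $T$-periodic seasons $G$. The norm is the total variation of measures, and each $\mathcal D$ is the tensor product of a spatial and a temporal operator.

In the line of [UFW17], it is shown in [Gui22] that the extreme minimizers are splines and that grid minimizers converge along subsequences. Its closing list of problems asks for the structure of the solution set and for conditions of uniqueness (item 5), and for operators with an infinite-dimensional null space (item 3). Fageot [Fag25] has since proved representer and convergence theorems in one variable, for operators that include the derivatives.

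More is known for a single component. Its samples are unique, by strict convexity. For the second derivative, the remaining freedom between the samples is described completely in [Deb+22]. With Fourier measurements, periodic derivative penalties give uniqueness [DDF22]. With two components, strict convexity only determines the samples of $F+G$. This paper is about the samples of $F$ and $G$ separately.

▶ **Remark 1.1.** Our temporal operators are the derivatives $\partial^{m_{\rm t}}$ and $\partial^{m_{\rm s}}$, as in locally adaptive regression splines [MG97] and in the basic examples of [Fag25]. They allow polynomial trends, and they give $\mathcal D_{\rm t},\mathcal D_{\rm s}$ infinite-dimensional null spaces. The invertible temporal operators assumed in [Gui22] are not covered. Throughout,
$$m=\max(m_{\rm t},m_{\rm s}),\qquad m'=\min(m_{\rm t},m_{\rm s})\ge1 .$$
◀

## 2 Contributions

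Write $\mathcal S(\mathbf Y)$ for the set of optimal decompositions, read at the samples and modulo constants. Write $\mathcal C_m$ for the cone of moments of degrees $0,\dots,m-1$ of nonnegative measures on $[0,1]$.

First, we prove a universality theorem (Theorem 7.1). Let $T$ be irrational and $m\ge2$, and consider a nonempty bounded set
$$P=\{x\in\mathbb R^d:\ A_kx+b_k\in\mathcal C_m,\ k=1,\dots,K\}.$$
For $m=2$ this is a polytope, and we require a description by inequalities with integer coefficients. For all $\alpha,\beta>0$ and all large $M$, there are data for which $P$ is an affine image of $\mathcal S(\mathbf Y)$. The two sets are affinely isomorphic if $N=1$ or if the spatial operators agree. For Diophantine $T$, the required number of dates is polynomial in the size of the description, with coefficients counted in unary when $m=2$.

Secondly, we show that the theorem is sharp at one station (Theorem 7.3). Every solution set is an affine image of a set of the above form. Neither the irrationality of $T$ nor the condition $m\ge2$ can be dropped.

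Thirdly, we derive consequences at one station for irrational $T$ (Section 8). For $m=2$, no choice of weights gives uniqueness for almost all data on long records. For $m\ge3$, a perturbation of size $\tau$ can turn a one-point solution set into a set of diameter at least $c\,\tau^{2^{-k}}$, where $k$ grows with the record.

The proof rests on one observation: an irrational period hides arbitrarily large two-dimensional grids inside a one-dimensional record. The trend penalty acts along one direction of such a grid and the seasonal penalty along the other. A dual certificate turns the two penalties into sign conditions, and these turn the grid into a mechanism of plates and hinges that evaluates linear maps.

Proving universality by wiring small gadgets is a classical idea. The closest models are the theorems of De Loera and Onn on transportation polytopes [DO06] and of Průša and Werner on local marginal polytopes [PW13]. The mechanical picture recalls the universality of linkages [KM02]. We also borrow dual certificates, as used in [DP15; Deb+22], and Rokhlin towers from ergodic theory.

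# Part I. Theory of the solution set

## 3 A review of classical tools

▶ **Definition 3.1.** For $k\ge1$, $\Pi_k$ is the space of polynomials of degree less than $k$. On an open interval, on $\mathbb R$ or on $\mathbb T=\mathbb R/T\mathbb Z$, $\mathrm{BV}^k$ is the space of right-continuous, locally integrable functions whose $k$-th distributional derivative is a finite signed measure. They are continuous when $k\ge2$. ◀

Let $c$ be a finitely supported function on $\mathbb R$ that annihilates $\Pi_k$. Taylor's formula gives the Peano representation

$$\sum_xc(x)f(x)=\int\widehat c\,\mathrm df^{(k)},\qquad \widehat c(s)=\sum_{x\ge s}c(x)\frac{(x-s)^{k-1}}{(k-1)!},\qquad f\in \mathrm{BV}^k. \tag{3.1}$$

The kernel $\widehat c$ vanishes outside the convex hull of the support of $c$.

The main example is the divided difference on $x_0<\dots<x_k$. Its weights alternate in sign, and the last one is positive. Its kernel is a B-spline [Boo01], which is positive on $(x_0,x_k)$ and zero elsewhere, except that for $k=1$ it is also positive at $x_1$.

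▶ **Lemma 3.2.** Let $m\ge2$ and $e_s(\xi)=(\xi-s)^{m-1}/(m-1)!$.

1. Any $m$ of the $e_s$, with distinct $s$, form a basis of $\Pi_m$.
2. Let $\Lambda\ne0$ be a linear form on $\Pi_m$ that vanishes at $e_{s_1},\dots,e_{s_{m-1}}$, with distinct $s_l$. Let $\omega=\prod_{k=1}^{m-1}(\xi-\xi_k)$, where all the $s_l-\xi_k$ have the same strict sign. Then $\Lambda(\omega)\neq0$.

◀

*Proof of Lemma 3.2:* Evaluating the polar form [Ram89] at $(s_1,\dots,s_{m-1})$ defines a linear form $\Lambda_0$ on $\Pi_m$ with
$$\Lambda_0\Big(\prod_k(\xi-\xi_k)\Big)=\frac1{(m-1)!}\sum_{\varsigma}\prod_k(s_{\varsigma(k)}-\xi_k),$$
where $\varsigma$ runs over the permutations. In particular $\Lambda_0(e_s)=0$ exactly when $s$ is one of the $s_l$, which proves the first claim. Hence $\Lambda$ is a nonzero multiple of $\Lambda_0$. All the terms of $\Lambda_0(\omega)$ have the same strict sign. ■

Let $\lambda$ be a signed measure on a compact interval $\Gamma$. Its *normalized moments* are its moments of degrees $0,\dots,m-1$ after $\Gamma$ is mapped affinely and increasingly onto $[0,1]$. They and the polynomial $\int e_s\,\mathrm d\lambda(s)$ determine each other linearly. We write $\mathrm{mom}_\Gamma:\Pi_m\to\mathbb R^m$ for the resulting isomorphism.

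▶ **Definition 3.3 (Moment body).** Let
$$\mathcal C_m=\Big\{\Big(\int_0^1s^l\,\mathrm d\lambda(s)\Big)_{l=0}^{m-1}:\ \lambda\ge0\Big\}.$$
A *moment body of order $m$* is a nonempty bounded set
$$P=\{x\in\mathbb R^d:\ A_kx+b_k\in\mathcal C_m,\ k=1,\dots,K\},\qquad A_k\in\mathbb R^{m\times d},\ b_k\in\mathbb R^m,$$
with $d,K\ge1$.

- For $m\ge3$, every such description is *admissible*, and its *size* is $\sigma=d+K$.
- For $m=2$, it is admissible if $A_kx=(a_k\cdot x,0)$ with $a_k\in\mathbb Z^d$, and its size is $\sigma=d+K+\sum_k\|a_k\|_1$.

◀

The vector $(c,0,\dots,0)$ lies in $\mathcal C_m$ exactly when $c\ge0$. So every rational polytope has an admissible description for $m=2$, and every polytope has one for $m\ge3$. The cone $\mathcal C_2$ is polyhedral, and $\mathcal C_m$ is not for $m\ge3$.

## 4 The search space and the solution set

Let $\psi_{\rm t},\psi_{\rm s}$ be the Green's functions of the two spatial operators. We use only two properties of each of them: it is continuous on $\mathbb S^2\times\mathbb S^2$, and the $N$ functions $\psi(p_i,\cdot)$ are linearly independent. For distinct stations, the second property follows from the invertibility of the operator.

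▶ **Definition 4.1.** A *trend* is a function $F$ on $\mathbb S^2\times\mathbb R$, together with a finite signed measure $\mathcal D_{\rm t}F$ on $\mathbb S^2\times\mathbb R$, such that for every $p$,
$$F(p,\cdot)\in\mathrm{BV}^{m_{\rm t}},\qquad\partial^{m_{\rm t}}F(p,\cdot)=\int_{\mathbb S^2}\psi_{\rm t}(p,q)\,\mathcal D_{\rm t}F(\mathrm dq,\cdot).$$
A *season* $G$ is defined in the same way on $\mathbb S^2\times\mathbb T$, with $\psi_{\rm s}$ and $m_{\rm s}$. ◀

▶ **Definition 4.2.** The *sampled solution set* is
$$\mathcal S(\mathbf Y)=\Big\{\big(G(p_i,j)-G(p_i,1)\big)_{i,j}:\ (F,G)\text{ minimizes }\mathcal J\Big\}\subset\mathbb R^{N\times M}.$$
◀

All minimizers have the same fit $\big((F+G)(p_i,j)\big)_{i,j}$. So $\mathcal S(\mathbf Y)$ records both components at the samples, up to the exchange of one constant per station. It ignores all non-uniqueness away from the samples.

## 5 A warm-up: boards that compute

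In this section $m\ge2$, and the calendar plays no role.

### 5.1 On boards and their configurations

▶ **Definition 5.1 (Board).** A board is made of the following.

1. Two finite increasing sequences of real numbers, the *columns* $\xi$ and the *rows* $\theta$. The columns are grouped into consecutive *blocks* of $m+1$, and the rows into consecutive *bands* of $m'+1$. A *cell* is a pair (block, band). A *gap* is the closed interval between two consecutive blocks, and a *joint* is a pair (gap, band).
2. A status, *active* or *idle*, for each row and column. The first and last blocks and the first and last bands are entirely idle. The only other idle rows are the $m'-1$ inner rows of the second band.
3. *Labels.* Each joint is *rigid*, *free*, or a *hinge* at a point $s$ of its gap. When $m=2$, the point $s$ must be the left end of the gap. Each cell outside the first band may be *tied* to the cell below it.

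◀

▶ **Definition 5.2 (Configuration).** A configuration assigns a polynomial of $\Pi_m$ to each cell, subject to three rules.

1. The polynomial vanishes at the idle columns of its block. It is zero in the first and last bands.
2. Tied cells carry the same polynomial.
3. The *jump* at a joint, namely the right polynomial minus the left one, is zero at a rigid joint and is a multiple of $e_s$ at a hinge at $s$.

◀

### 5.2 Programming a board

▶ **Proposition 5.3.** Consider an admissible description of size $\sigma$. One can fix the numbers of blocks and bands, both $O_m(\sigma^3)$, and the pattern of idle columns, so that for any positions of the rows and columns there are labels with the following properties.

1. The configurations are the image of a linear map $x\mapsto Q[x]$ on $\mathbb R^d$, and $x$ is a linear function of the polynomials of $Q[x]$ in the second band.
2. There are $K$ distinct free joints, called *tests*, strictly between the second and last bands, and numbers $\gamma_k>0$, such that the jump of $Q[x]$ at the $k$-th test is $\mathrm{mom}_\Gamma^{-1}(\gamma_kA_kx)$. Here $\Gamma$ is the gap of the test.

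◀

*Proof of Proposition 5.3:*

**Step I: Registers.** From left to right we place:

- an idle block;
- $2d+1$ blocks called *registers*, with a *zone* of $m$ blocks between any two consecutive ones;
- an *output zone* of $2m-2$ blocks;
- an idle block.

The $m-1$ inner columns of each register are idle. All other columns outside the two end blocks are active. Register $i$ therefore carries a polynomial $z_i\omega_i$, where $\omega_i$ is monic and vanishes at its inner columns. We call $z_i$ its *content*, and we call the last register the *accumulator*.

Unless stated otherwise, a hinge is at the left end of its gap, a register is tied, and any other cell is untied. The joint to the left of register 1 is always free. No cell of the last band is tied. The labels of the joints in the first and last bands are irrelevant.

In the second band we untie the registers $1,3,\dots,2d-1$. Their contents are then arbitrary, while the other registers contain $0$. The labels below make the second band depend uniquely on these $d$ contents. They also give each later band exactly one possible filling, given the band below it. This will prove property 1.

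**Step II: Gates.** The zone between registers $i$ and $i+1$ has $m+1$ gaps. Number them $0,\dots,m$ from the left, and let $s_0<\dots<s_m$ be their hinge points. In each band the zone has one of two types, by default the first.

- In *type 1*, joint $m$ is rigid and the others are hinges.
- In *type 2*, joint $m-1$ is rigid and the others are hinges.

By Lemma 3.2, $z_{i+1}\omega_{i+1}-z_i\omega_i$ has a unique expansion in the $m$ permitted jumps. So the zone has exactly one filling, whatever the two contents. Its first cell carries
$$z_i\omega_i+\Lambda_\nu(z_{i+1}\omega_{i+1}-z_i\omega_i)\,e_{s_0},$$
where $\nu\in\{1,2\}$ is the type and $\Lambda_\nu$ is the coordinate along $e_{s_0}$ in the corresponding basis. The functions $s\mapsto\Lambda_\nu(e_s)$ are Lagrange polynomials, and subtracting them gives

$$(\Lambda_2-\Lambda_1)(e_s)=\Big(\frac1{s_0-s_m}-\frac1{s_0-s_{m-1}}\Big)(s-s_0)\prod_{l=1}^{m-2}\frac{s-s_l}{s_0-s_l}. \tag{5.1}$$

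Thus $\Lambda_1$, $\Lambda_2$ and $\Lambda_2-\Lambda_1$ are nonzero, and each vanishes at $m-1$ of the $e_{s_l}$. By Lemma 3.2, none of them vanishes at $\omega_i$ or $\omega_{i+1}$.

Now add two bands. The zone has type 1 in the lower band and type 2 in the upper band. In the upper band, untie register $i+1$ and tie the first cell of the zone. The new content $z'_{i+1}$ is then subject to the single equation
$$\Lambda_2(z'_{i+1}\omega_{i+1}-z_i\omega_i)=\Lambda_1(z_{i+1}\omega_{i+1}-z_i\omega_i).$$
These two bands perform the *gate*
$$\mathcal G_i:\quad z_{i+1}\leftarrow\kappa_iz_i+\kappa_i'z_{i+1},\qquad \kappa_i=\frac{(\Lambda_2-\Lambda_1)(\omega_i)}{\Lambda_2(\omega_{i+1})}\ne0,\quad\kappa_i'=\frac{\Lambda_1(\omega_{i+1})}{\Lambda_2(\omega_{i+1})}\ne0 .$$
Exchanging the two types performs $\mathcal G_i^{-1}$.

**Step III: Transfers.** For $i\le2d$, let $\mathcal W_i$ be the sequence $\mathcal G_i,\dots,\mathcal G_{2d},\mathcal G_{2d-1}^{-1},\dots,\mathcal G_i^{-1}$. It restores every register except the accumulator. It replaces the content $z$ of the accumulator by $\kappa_{2d}\zeta_i+\kappa'_{2d}z$, where $\zeta_i$ is the content of register $2d$ when $\mathcal G_{2d}$ is applied.

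Let $i=2l-1$. Since $z_{i+1}=0$, we have $\zeta_i-\zeta_{i+1}=\kappa_i\cdots\kappa_{2d-1}z_i$. So $\mathcal W_i$ followed by $\mathcal W_{i+1}^{-1}$ adds
$$x_l:=\frac{\kappa_i\cdots\kappa_{2d}}{\kappa'_{2d}}\,z_i$$
to the accumulator and changes nothing else. With the default hinge points, this formula defines the coordinates $x$. We call this sequence of $O(d)$ gates a *transfer*. Its inverse subtracts $x_l$.

If $m\ge3$, we may move the point $s_m$ of zone $2d$ within its gap for the duration of a transfer. By (5.1), the ratio $\kappa_{2d}/\kappa'_{2d}$ is a continuous, strictly monotone function of $s_m$. One transfer and one inverse transfer, with two choices of $s_m$, therefore add $cx_l$ for any prescribed real $c$ of small enough modulus.

**Step IV: The output zone.** Number its cells from the right. So $O_0=0$ is the idle block, $O_1,\dots,O_{2m-2}$ form the zone, and $O_{2m-1}=z\omega$ is the accumulator. Joint $l$ separates $O_{l-1}$ from $O_l$. Write $e^l$ for the polynomial $e_s$ at the left end of its gap.

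In *mode $l$*, with $1\le l\le m$:

- the joints $1,\dots,l$ and $m+1,\dots,2m-1$ are hinges, and the others are rigid;
- the cells $O_1,\dots,O_{l-1}$ are tied.

The second band is in mode 1. A band in mode $l>1$ always follows one in mode $l-1$ or $l$. In mode $l$ we have $O_l=\sum_{i\le l}c_ie^i$, where $c_1,\dots,c_{l-1}$ are inherited through the ties. Since $e^l,e^{m+1},\dots,e^{2m-1}$ is a basis, there is exactly one filling. Let $\Lambda\neq0$ vanish at $e^{m+1},\dots,e^{2m-1}$. Then

$$\sum_{i\le l}c_i\Lambda(e^i)=\Lambda(\omega)\,z, \tag{5.2}$$

and $\Lambda(\omega),\Lambda(e^1),\dots,\Lambda(e^m)$ are nonzero by Lemma 3.2.

A *test band* follows a band in mode $m$. In it, all registers and the cell $O_m$ are tied. The joints $1,\dots,m-1$ are rigid, joint $m$ is free, and the remaining joints of the output zone are hinges. There is again exactly one filling, and the jump at joint $m$ is $-\sum_{l\le m}c_le^l$.

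**Step V: The program.** For each $k$, start with $z=0$. For $l=1,\dots,m$, add one band in mode $l$ and then, staying in that mode, use transfers to add a linear form $X_l(x)$ to the accumulator. By (5.2), this leaves $c_l=\Lambda(\omega)X_l(x)/\Lambda(e^l)$. Add a test band, and then undo all the transfers in mode 1.

The $e^l$ with $l\le m$ form a basis, so the required jump determines the forms $X_l$. They are proportional to $\gamma_k$.

- If $m\ge3$, take $\gamma_k$ so small that each coefficient of each $X_l$ is obtained with exactly two transfers.
- If $m=2$, then $\mathrm{mom}_\Gamma(e^2)=(1,0)$. Take $\gamma_k=|\Lambda(\omega)/\Lambda(e^2)|$. Then $X_1=0$ and $X_2=\pm a_k\cdot x$, which needs $\|a_k\|_1$ transfers.

In both cases the number of bands is $O_m(\sigma^3)$ and does not depend on the positions of the rows and columns. ■

### 5.3 Enforcing the labels with signs

Optimality will only give us sign conditions on measures. We now show that these suffice to enforce all the rules of a configuration.

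Fix a board from Proposition 5.3, and two open intervals containing its columns and its rows. For a column $\xi$, let $w_\xi$ be its weight in the divided difference on its block. Set $\varepsilon(\xi)=\operatorname{sign}w_\xi$ if $\xi$ is active, and $\varepsilon(\xi)=0$ otherwise. Define $w_\theta$ and $\varepsilon(\theta)$ likewise from the bands. Let $\chi\in\Pi_{m'}$ be the monic polynomial of degree $m'-1$ whose roots are the idle rows of the second band.

We attach an atomic measure, called a *load*, to each active row and column. A *large mass* is any number at least $R$, where $R$ will be fixed below.

- The load $\mu_\theta$ of a row has a large mass at each hinge point of its band. It also has large masses at $m$ distinct interior points of the gap of each free joint of its band.
- There is one exception for each test. Let $\theta_k$ be the top row of the band of the $k$-th test, so that $\varepsilon(\theta_k)=1$ and $\chi(\theta_k)>0$. On the $m$ points of this test, $\mu_{\theta_k}$ is the signed measure with normalized moments $\gamma_k\chi(\theta_k)b_k$.
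- The load $\nu_\xi$ of a column has large masses at $m'$ distinct points strictly between two consecutive bands, whenever the corresponding cells of its block are not tied.

▶ **Definition 5.4 (Motion).** A motion consists of a function $u_\theta\in\mathrm{BV}^m$ for each row and a function $v_\xi\in\mathrm{BV}^{m'}$ for each column, defined on the two intervals, such that:

1. $u_\theta(\xi)+v_\xi(\theta)=0$ for every row $\theta$ and column $\xi$;
2. the functions of idle rows and columns are zero;
3. for active rows and columns, $\mu_\theta+\varepsilon(\theta)u_\theta^{(m)}\ge0$ and $\nu_\xi+\varepsilon(\xi)v_\xi^{(m')}\ge0$.

◀

▶ **Proposition 5.5.** For every motion there is $x\in P$ such that, at the grid points of each cell,
$$u_\theta(\xi)=\chi(\theta)\,Q[x](\xi). \tag{5.3}$$
Conversely, if $R$ is large enough, every $x\in P$ arises from a motion whose functions vanish outside the convex hulls of the columns and of the rows. The threshold for $R$ depends only on the board, on the loaded points and on $\sup_{x\in P}|x|$. ◀

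*Proof of Proposition 5.5:* Consider a motion.

**Step I: Cells.** Let $\Delta$ and $\Delta'$ be the divided differences on the block and on the band of a cell. Applying both to the first condition gives
$$\sum_\theta w_\theta\,\Delta u_\theta+\sum_\xi w_\xi\,\Delta'v_\xi=0 .$$
The loads put no mass where the two B-splines are positive. By (3.1) and the sign conditions, every term is nonnegative, so every term is zero.

It follows that $u_\theta^{(m)}$ vanishes in the interior of the interval spanned by the block. By continuity, $u_\theta$ is a polynomial of $\Pi_m$ on the closed interval. Since also $\Delta'v_\xi=0$, these polynomials are the sections $Q(\cdot,\theta)$ of one polynomial $Q(\xi,\theta)$, of degree less than $m'$ in $\theta$.

**Step II: Ties.** Take two tied cells, and let $\Delta''$ be the divided difference on any $m'+1$ consecutive rows of their two bands. Since $\Delta u_\theta=0$ for all these rows, we get $\sum_\xi w_\xi\,\Delta''v_\xi=0$. The loads $\nu_\xi$ have no mass on the interval spanned by the two bands. So the terms are nonnegative, and hence zero. Along each column of the block, the values on the two bands thus lie on one polynomial of $\Pi_{m'}$. The two cells have the same $Q$.

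**Step III: Joints.** At a joint with gap $\Gamma$, Taylor's formula gives, for each row of the band,
$$Q_{\rm right}(\cdot,\theta)-Q_{\rm left}(\cdot,\theta)=\int_\Gamma e_s\,\mathrm du_\theta^{(m)}(s). \tag{5.4}$$
The left side has degree less than $m'$ in $\theta$. Hence the measure $\sum_\theta w_\theta u_\theta^{(m)}$, restricted to $\Gamma$, annihilates $\Pi_m$.

Choose $\pi\in\Pi_m$ as follows:

- $\pi=1$ at a rigid joint;
- $\pi=\xi-s$ at a hinge whose point $s$ is the left end of $\Gamma$;
- $\pi=(\xi-s)^2$ at any other hinge, which only occurs for $m\ge3$.

Then $\pi\ge0$ on $\Gamma$ and $\int_\Gamma\pi\,\mathrm d\mu_\theta=0$. Therefore
$$\sum_{\theta\text{ active}}|w_\theta|\int_\Gamma\pi\,\mathrm d\big(\mu_\theta+\varepsilon(\theta)u_\theta^{(m)}\big)=0 .$$
On $\Gamma$, each $u_\theta^{(m)}$ is thus concentrated on the zeros of $\pi$. So the jump (5.4) is zero at a rigid joint and is a multiple of $e_s$ at a hinge. This holds for the $m'+1$ rows of the band, hence for every real $\theta$.

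**Step IV: Tests.** By the previous steps, for every real $\theta$ the polynomials $Q(\cdot,\theta)$ form a configuration $Q[x(\theta)]$. The vector $x(\theta)$ is read linearly from the second band. It is therefore a polynomial of degree less than $m'$ that vanishes at the $m'-1$ idle rows of that band. So $x(\theta)=\chi(\theta)x$ for some $x$, which proves (5.3).

At the $k$-th test, the nonnegative measure $\mu_{\theta_k}+u_{\theta_k}^{(m)}$ has normalized moments $\gamma_k\chi(\theta_k)(b_k+A_kx)$. Hence $x\in P$.

**Step V: The converse.** Let $x\in P$. Set $u_\theta=\chi(\theta)Q[x]$ on the interval spanned by each block, and $v_\xi=-Q[x](\xi)\,\chi$ on the interval spanned by each band. Extend these functions by zero beyond the end blocks and bands.

By Lemma 3.2, each jump is produced by unique atoms of $u_\theta^{(m)}$ or $v_\xi^{(m')}$ at the loaded points. (For $m'=1$ this is immediate.) The amplitudes of the atoms are linear in $x$, and we take $R$ larger than all their moduli on $P$.

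At the $k$-th test and in the row $\theta_k$ only, we proceed differently. Choose $\lambda\ge0$ on the gap with normalized moments $\gamma_k\chi(\theta_k)(b_k+A_kx)$, and take $u_{\theta_k}^{(m)}=\lambda-\mu_{\theta_k}$ there. This produces the correct jump. All the conditions of Definition 5.4 now hold. ■

## 6 A board hidden in the calendar

In this section $T$ is irrational and $m\ge2$. The *phase* of an integer is its class in $\mathbb T$, so distinct integers have distinct phases. We call $T$ *Diophantine* if $\operatorname{dist}(q,T\mathbb Z)\ge cq^{-\varrho}$ for some $c,\varrho>0$ and all integers $q\ge1$. Almost every $T$ is Diophantine.

### 6.1 The tower

For an integer $W\ge1$, set
$$\ell=\tfrac12\min\Big\{\frac T{2W},\ \operatorname{dist}(1,T\mathbb Z),\dots,\operatorname{dist}(W,T\mathbb Z)\Big\}\le\tfrac12,\qquad \ell_0=\frac{\ell}{4m+3}.$$

▶ **Lemma 6.1.** There is an integer $D$, independent of $M$, such that the phases of any $D$ consecutive integers meet every open arc of length $\ell_0$. For Diophantine $T$, both $1/\ell$ and $D$ are bounded by a polynomial in $W$.

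Moreover, for every $M>W$ there is a closed arc $I$ of length $\ell$ with the following properties, where $H$ is the set of dates with phase in $I$.

1. The arcs $I+t$, for $t=0,\dots,W$, are pairwise disjoint.
2. The *windows* $[h,h+W]$, for $h\in H$, are pairwise disjoint and lie in $[1,M]$.
3. For $0\le t\le W$, the dates with phase in $I+t$ are exactly the $h+t$ with $h\in H$.

◀

*Proof of Lemma 6.1:* The pigeonhole principle gives $1\le q\le\lceil T/\ell_0\rceil$ with $0<\delta:=\operatorname{dist}(q,T\mathbb Z)<\ell_0$. An arithmetic progression of difference $q$ goes round $\mathbb T$ in steps of length $\delta$. So $D=q\lceil T/\delta\rceil+1$ works, and the polynomial bounds follow.

The phases of the $2W$ integers $1-W,\dots,0$ and $M-W+1,\dots,M$ leave an open arc of length $T/(2W)$ empty. Place $I$ inside it. Then every integer of $[1-W,M]$ with phase in $I$ lies in $[1,M-W]$. This gives property 3 and the inclusion of the windows in $[1,M]$. Both disjointness claims follow from $\ell<\operatorname{dist}(t,T\mathbb Z)$ for $1\le t\le W$. ■

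The dates $h+t$ thus form a product grid, whose coordinates are the *offset* $t$ and the phase of $h$. Along a window we see the trend as a function of the offset. Along an arc we see the season as a function of the phase.

### 6.2 The ingredients of the certificate

▶ **Lemma 6.2.** Cut an interval $J$ into $4m+3$ equal open subintervals $J_{-2m-1},\dots,J_{2m+1}$. Let $\mathcal N\subset J$ be a finite set with at least $L\ge1$ points in each of them. Let $1\le k\le m$, and let $\varepsilon:\mathcal N\to\{-1,0,1\}$ be supported on at most $n$ points of $J_0$.

There are functions $S,U$ on $\mathcal N$ that annihilate $\Pi_k$ and have disjoint supports in $J_{-2m}\cup\dots\cup J_{2m}$, such that:

1. $S=\varepsilon$ on $J_0$, $|S|\le Cn/L$ elsewhere, and $|\widehat S|\le Cn|J|^{k-1}$;
2. $|U|\le C/(L|J|^{k-1})$, $0\le\widehat U\le1$, and $\widehat U=1$ on $J_0$.

The constant $C\ge1$ depends only on $m$. ◀

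*Proof of Lemma 6.2:* Form $L$ disjoint $k$-tuples, each with one point in each of $J_1,J_3,\dots,J_{2k-1}$. The Lagrange polynomials $\pi_y$ of such a tuple are bounded on $J$ by $(4m+3)^{k-1}$. Extend $\varepsilon$ by giving the value $-\sum_x\varepsilon(x)\pi_y(x)$ to each point $y$ of the tuple. The result annihilates $\Pi_k$. Let $S$ be its average over the $L$ tuples. Then $|S|\le Cn/L$ off $J_0$ and $\sum|S|\le Cn$, which gives property 1.

Next form $L$ disjoint $k$-tuples in the same way from $J_2,J_4,\dots,J_{2k}$, and pair them with $L$ disjoint tuples from $J_{-2},J_{-4},\dots,J_{-2k}$. For each pair, take $(k-1)!$ times the divided difference on the right tuple minus $(k-1)!$ times that on the left tuple. This annihilates $\Pi_k$, and its weights are at most $C|J|^{1-k}$ in modulus.

Each of the two terms is the mean of $f^{(k-1)}$ for a probability measure on the convex hull of its tuple. So the kernel at $s$ is the difference of the masses that these two measures give to $[s,\infty)$. It lies in $[0,1]$ and equals $1$ on $J_0$. Let $U$ be the average over the $L$ pairs. ■

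### 6.3 The certificate and its aligned pairs

Let $\eta_{\rm t}$ on $\mathbb R$ and $\eta_{\rm s}$ on $\mathbb T$ be Borel functions bounded by $1$ in modulus. We call a pair $(f,g)\in\mathrm{BV}^{m_{\rm t}}(\mathbb R)\times\mathrm{BV}^{m_{\rm s}}(\mathbb T)$ *aligned* if
$$\int\eta_{\rm t}\,\mathrm df^{(m_{\rm t})}=\|f^{(m_{\rm t})}\|,\qquad\int\eta_{\rm s}\,\mathrm dg^{(m_{\rm s})}=\|g^{(m_{\rm s})}\|.$$
Equivalently, each measure is concentrated where $|\eta|=1$ and has the sign of $\eta$ there.

▶ **Proposition 6.3.** Let $\alpha,\beta>0$, and let $P$ be a moment body of order $m$ with an admissible description of size $\sigma$. There is $M_0$, depending on $P$ only through $\sigma$, such that for every $M\ge M_0$ there are vectors $r,y^\circ\in\mathbb R^M$, functions $\eta_{\rm t},\eta_{\rm s}$ as above, and an injective affine map $E:\mathbb R^d\to\mathbb R^M$ with the following properties.

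1. For all $f$ and $g$,
$$\sum_jr_jf(j)=\alpha\int\eta_{\rm t}\,\mathrm df^{(m_{\rm t})},\qquad\sum_jr_jg(j)=\beta\int\eta_{\rm s}\,\mathrm dg^{(m_{\rm s})}. \tag{6.1}$$
2. As $(f,g)$ runs over the aligned pairs with $f(j)+g(j)=y^\circ_j$ for all $j$, the vector $(g(j)-g(1))_j$ runs exactly over $E(P)$.

For Diophantine $T$, $M_0$ is bounded by a polynomial in $\sigma$. ◀

*Proof of Proposition 6.3:*

**Step I: Parameters.** Let $n\ge m$, with $n=O_m(\sigma^3)$, bound the numbers of rows and columns in Proposition 5.3. Let $L$ be the least integer with $L>C^2n(1+\alpha/\beta)$, and set $W=(4m+3)(L+1)$. This fixes $\ell$ and $D$. Choose $M_0$ so that every $M\ge M_0$ satisfies

$$L':=\lfloor M/D\rfloor>C^2n(1+\beta/\alpha)(W/\ell)^m,\qquad M\ge(n+1)(2mD+W+1). \tag{6.2}$$

By Lemma 6.1, $M_0$ can be taken polynomial in $\sigma$ when $T$ is Diophantine.

Take $I$ and $H$ from Lemma 6.1. View $I$ as a real interval, and identify each $h\in H$ with its phase in it. Cut $[0,W]$ and $I$ into $4m+3$ equal open subintervals. Each subinterval of $[0,W]$ contains $L$ integers, and each subinterval of $I$ contains at least $L'$ phases.

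Place the board on *consecutive* integers of the central subinterval of $[0,W]$, and on *consecutive* phases of the central subinterval of $I$. If $m_{\rm t}\ge m_{\rm s}$, the offsets are the columns and the phases are the rows. Otherwise we exchange their roles. Label the board by Proposition 5.3, and use the two central subintervals in Definition 5.4.

In both cases, a motion attaches to each phase $h$ a function of the offset, of order $m_{\rm t}$. It attaches to each offset $t$ a function of the phase, of order $m_{\rm s}$. Extend the signs $\varepsilon(h)$ and $\varepsilon(t)$ by zero off the board. Call the window of $h$ *active* if $\varepsilon(h)\ne0$, and the arc $I+t$ *active* if $\varepsilon(t)\neq0$.

**Step II: The certificate.** Apply Lemma 6.2 to the offsets with $k=m_{\rm t}$, obtaining $S,U$. Apply it to the phases with $k=m_{\rm s}$, obtaining $S',U'$. Set
$$r_{h+t}=\alpha\,U(t)S'(h)+\beta\,S(t)U'(h),$$
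and $r_j=0$ at all other dates. Applying (3.1) along each window, and then along each arc, gives (6.1) with
$$\eta_{\rm t}(h+s)=S'(h)\,\widehat U(s)+\tfrac\beta\alpha\,U'(h)\,\widehat S(s),\qquad s\in[0,W],$$
$$\eta_{\rm s}(\varphi+t)=S(t)\,\widehat{U'}(\varphi)+\tfrac\alpha\beta\,U(t)\,\widehat{S'}(\varphi),\qquad\varphi\in I,$$
and with both functions zero elsewhere.

In each formula at most one term is nonzero, because the supports are disjoint. The two second terms are bounded respectively by
$$\frac\beta\alpha\,\frac{C^2n(W/\ell)^m}{L'}<1\qquad\text{and}\qquad\frac\alpha\beta\,\frac{C^2n}L<1 .$$
Also $|S|,|S'|<1$ wherever $\varepsilon=0$.

It follows that $|\eta_{\rm t}|<1$ outside the active windows. On an active window, $\eta_{\rm t}=\varepsilon(h)\widehat U$, which equals $\varepsilon(h)$ on the central subinterval. The same statements hold for $\eta_{\rm s}$ and the arcs. Finally, $\eta_{\rm t}$ vanishes on the two extreme subintervals of every window. We call these its *margins*, and we call the closed interval between them its *core*.

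**Step III: The reference pair.** Let $f^\circ$ be a function whose $m_{\rm t}$-th derivative is the sum, over the active windows, of $\varepsilon(h)$ times the load of $h$, translated to that window. Define $g^\circ$ likewise from the active arcs.

For a periodic $g^\circ$ to exist, its prescribed derivative must have total mass zero. Active rows of both signs carry large masses, and so do active columns of both signs. Large masses may be increased freely, so this can be arranged. Set $y^\circ_j=f^\circ(j)+g^\circ(j)$.

**Step IV: Rigidity away from the board.** Let $(f,g)$ be an aligned pair with samples $y^\circ$, and put $\tilde f=f-f^\circ$ and $\tilde g=g-g^\circ$. Then:

- $\tilde f+\tilde g=0$ at every date;
- $\tilde f$ is a polynomial of $\Pi_m$ on each component of the complement of the active cores;
- $\tilde g$ is a polynomial of $\Pi_m$ on each arc $I+t$ that is not active, in particular on $I$.

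There are at most $n$ active windows. By (6.2), some run of $2mD$ consecutive dates avoids them. Let $\pi$ be the polynomial of $\tilde f$ on this run, and let $\pi'$ be that of $\tilde g$ on $I$.

Among the first $D$ dates of the run, choose $j_0$ with phase $\varphi_0$ in the central subinterval of $I$. Choose $q,q'\in\{1,\dots,D\}$ with phases $\delta\in(0,\ell_0)$ and $\delta'\in(-\ell_0,0)$. For integers $0\le a,b<m$, the date $j_0+aq+bq'$ lies in the run and its phase lies in $I$. Hence
$$\pi(j_0+aq+bq')+\pi'(\varphi_0+a\delta+b\delta')=0 .$$
The left side has degree less than $m$ in each of $a$ and $b$, so it vanishes for all real $a,b$. Since $q\delta'-q'\delta<0$, its two arguments are independent variables. So $\pi=-\pi'$ is a constant. We subtract this constant from $f$ and add it to $g$, which affects neither the alignment nor $g(j)-g(1)$. Now $\tilde f=0$ on the run.

Every arc $I+t$ contains at least $2m$ phases of the run. So $\tilde g=0$ on every arc that is not active. Every component of the complement of the active cores contains a margin. A margin contains $L\ge m$ dates, whose phases lie in arcs that are not active. So $\tilde f=0$ outside the active cores.

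**Step V: Conclusion.** By Step IV, $\tilde f$ and $\tilde g$ vanish at all dates off the board, including the date $1$. Their restrictions to the central subintervals of the windows and arcs of the board form a motion. Indeed, the idle functions vanish by Step IV, and the sign conditions follow from alignment.

By Proposition 5.5, there is $x\in P$ with $(\tilde g(j))_j=E_0x$. Here $E_0x$ is the array (5.3) extended by zero, with a minus sign when the rows are the phases. The linear map $E_0$ is injective, since $x$ can be read in the second band. Set
$$E(x)=\big(g^\circ(j)-g^\circ(1)\big)_j+E_0x .$$

Conversely, let $x\in P$, and take the motion given by Proposition 5.5. Translate its functions to their windows and arcs, and extend them by zero. This defines $\tilde f$ and $\tilde g$.

The board occupies consecutive offsets and consecutive phases. So, by Lemma 6.1, both functions vanish at every date off the board. Their sum vanishes on the board. The pair $(f^\circ+\tilde f,g^\circ+\tilde g)$ therefore has samples $y^\circ$. Its two derivative measures lie in the central subintervals of the active windows and arcs, and have the sign $\varepsilon$ there. So the pair is aligned, and it gives the vector $E(x)$. ■

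## 7 The universality theorem

### 7.1 The theorem

▶ **Theorem 7.1 (Universality).** Assume the following.

1. The period $T$ is irrational, and $\alpha,\beta>0$.
2. The temporal operators are derivatives, with $m=\max(m_{\rm t},m_{\rm s})\ge2$.
3. The stations and the kernels $\psi_{\rm t},\psi_{\rm s}$ are as in Section 4.
4. $P$ is a moment body of order $m$, with an admissible description of size $\sigma$.

Then there is $M_0$, depending on $P$ only through $\sigma$, such that for every $M\ge M_0$ there are data $\mathbf Y\in\mathbb R^{N\times M}$ for which $P$ is an affine image of $\mathcal S(\mathbf Y)$. If $N=1$ or $\psi_{\rm t}=\psi_{\rm s}$, the data can be chosen so that
$$\mathcal S(\mathbf Y)\ \text{ is affinely isomorphic to }\ P .$$
If $T$ is Diophantine, $M_0$ is bounded by a polynomial in $\sigma$. ◀

*Proof of Theorem 7.1:*

**Step I: A spatial profile.** Put $\Psi_{\rm t}(q)=(\psi_{\rm t}(p_i,q))_i\in\mathbb R^N$. These vectors span $\mathbb R^N$, so
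$$|\mathbf u|_{\rm t}=\min\Big\{\|\lambda\|:\ \int\Psi_{\rm t}\,\mathrm d\lambda=\mathbf u\Big\}$$
is a norm. Define $\Psi_{\rm s}$ and $|\cdot|_{\rm s}$ likewise.

Let $\mathbf v$ maximize $|\cdot|_{\rm s}$ on the unit sphere of $|\cdot|_{\rm t}$, and put $c=|\mathbf v|_{\rm s}$. By the Hahn–Banach theorem there is $\mathbf v^*$ with
$$\langle\mathbf v^*,\mathbf v\rangle=1,\qquad|\langle\mathbf v^*,\mathbf u\rangle|\le|\mathbf u|_{\rm s}/c\le|\mathbf u|_{\rm t}\quad\text{for all }\mathbf u .$$
Given $(F,G)$, set $f=\sum_i\mathbf v_i^*F(p_i,\cdot)$ and $g=\sum_i\mathbf v^*_iG(p_i,\cdot)$. Since $|\Psi_{\rm t}(q)|_{\rm t}\le1$ and $|\Psi_{\rm s}(q)|_{\rm s}\le1$, we have
$$\|f^{(m_{\rm t})}\|\le\|\mathcal D_{\rm t}F\|,\qquad c\,\|g^{(m_{\rm s})}\|\le\|\mathcal D_{\rm s}G\|. \tag{7.1}$$

**Step II: The data.** Apply Proposition 6.3 with the weights $\alpha$ and $c\beta$, and set
$$\mathbf Y=\mathbf v\,(y^\circ)^{\mathsf T}+\tfrac12\,\mathbf v^*r^{\mathsf T}.$$
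Let $\mathbf Z$ be the matrix of samples of $F+G$. Expanding the square and using (6.1) gives
$$\begin{aligned}\mathcal J(F,G)=\text{const}&+\|\mathbf Z-\mathbf v(y^\circ)^{\mathsf T}\|_2^2+\alpha\Big(\|\mathcal D_{\rm t}F\|-\int\eta_{\rm t}\,\mathrm df^{(m_{\rm t})}\Big)\\&+\beta\Big(\|\mathcal D_{\rm s}G\|-c\int\eta_{\rm s}\,\mathrm dg^{(m_{\rm s})}\Big).\end{aligned}$$
The three variable terms are nonnegative by (7.1). If they all vanish, then $(f,g)$ is aligned, it has samples $y^\circ$, and equality holds in (7.1).

Conversely, let $(f,g)$ be aligned with samples $y^\circ$. Such pairs exist because $P\neq\emptyset$. Take measures $\lambda_{\rm t},\lambda_{\rm s}$ attaining $|\mathbf v|_{\rm t}$ and $|\mathbf v|_{\rm s}$. The three terms vanish for
$$F(p,t)=f(t)\int\psi_{\rm t}(p,q)\,\mathrm d\lambda_{\rm t}(q),\qquad G(p,t)=g(t)\int\psi_{\rm s}(p,q)\,\mathrm d\lambda_{\rm s}(q).$$
The minimizers of $\mathcal J$ are therefore exactly the pairs for which the three terms vanish. Contraction with $\mathbf v^*$ maps $\mathcal S(\mathbf Y)$ onto $E(P)$. Since $E$ is injective, $P$ is an affine image of $\mathcal S(\mathbf Y)$.

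**Step III: Injectivity.** For $N=1$ the contraction is injective.

Suppose $\psi_{\rm t}=\psi_{\rm s}$. Then $c=1$, and $\mathbf v$ may be any unit vector. Take a point of the unit ball with the largest Euclidean length, and put $\mathbf v^*=\mathbf v/\|\mathbf v\|_2^2$. By the Cauchy–Schwarz inequality, $|\langle\mathbf v^*,\cdot\rangle|\le1$ on the ball, with equality only at $\pm\mathbf v$.

For a minimizer, equality in (7.1) forces $\mathcal D_{\rm s}G$ to be concentrated where $\Psi_{\rm s}(q)=\pm\mathbf v$. So $G(p_i,\cdot)-\mathbf v_ig$ has zero $m_{\rm s}$-th derivative. Being periodic, it is constant. Therefore
$$\mathcal S(\mathbf Y)=\{\mathbf v\,E(x)^{\mathsf T}:\ x\in P\}.$$
■

▶ **Remark 7.2.** Keep the $A_k$ fixed. Let $b=(b_k)$ range over a bounded set on which the bodies $P$ are nonempty and uniformly bounded. The board, the vector $r$ and the linear map $E_0$ do not depend on $b$, and one value of $R$ serves for all $b$.

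The loads are affine in $b$. They remain so after balancing: if the seasonal total is $\varpi(b)$, add a fixed $R_1\ge\sup|\varpi|$ to a large mass of positive sign, and add $R_1+\varpi(b)$ to one of negative sign. Choosing $f^\circ,g^\circ$ linearly in the loads, we find that $\mathbf Y$ is an affine function of $b$. ◀

### 7.2 The converse

▶ **Theorem 7.3.** Let $N=1$ and $M\ge m$. Let $T,\alpha,\beta>0$, the orders $m_{\rm t},m_{\rm s}\ge1$ and the data $y$ be arbitrary.

1. $\mathcal S(y)$ is an affine image of a moment body of order $m$.
2. If $m=1$ and $\mathcal S(y)$ has dimension $d\ge1$, it is a polytope with at most $d(d+1)$ facets. In particular it is never a heptagon.
3. If $T=a/b$ with positive integers $a,b$, then $\dim\mathcal S(y)<a$, whatever the value of $M$.

◀

*Proof of Theorem 7.3:* At one station, the least value of $\|\mathcal D_{\rm t}F\|$ for a given $f=F(p_1,\cdot)$ is $\|f^{(m_{\rm t})}\|/\max|\psi_{\rm t}(p_1,\cdot)|$, and likewise for the season. After rescaling the weights, we may work with scalar pairs $(f,g)$. We normalize them by $g(1)=0$.

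**Step I: A finite-dimensional problem.** Consider the intervals $(j,j+1]$, for $1\le j<M$, and the left-open, right-closed arcs into which the phases of the dates cut $\mathbb T$. On each of them, record the normalized moments of the positive and negative parts of $f^{(m_{\rm t})}$ or $g^{(m_{\rm s})}$. These are vectors of $\mathcal C_m$.

By Taylor's formula, the samples of $f$ are linear in these vectors and in a polynomial of $\Pi_{m_{\rm t}}$. Let $\rho$ be a right-continuous periodic function with $\rho^{(m_{\rm s})}=\delta_0-1/T$. Then
$$g(j)=\int\big(\rho(j-s)-\rho(1-s)\big)\,\mathrm dg^{(m_{\rm s})}(s).$$
The integrand belongs to $\Pi_{m_{\rm s}}$ on each arc, so the samples of $g$ are also linear in the recorded vectors. The penalty is at least the sum of the zeroth moments, weighted by $\alpha$ and $\beta$.

Conversely, take any polynomial and any vectors of $\mathcal C_m$ for which the signed seasonal masses sum to zero. Representing measures give a pair with the corresponding samples, whose penalty is at most this weighted sum. For a component of order at least $2$ the kernels are continuous, so atoms at the endpoints cause no difficulty. For a component of order $1$ only the masses matter, and we put them at the midpoints.

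We thus minimize a square loss plus a linear form over a closed convex cone. The objective is coercive, because each moment is bounded by the zeroth one and $M\ge m_{\rm t}$. So the minimizers form a nonempty bounded set. They share the same fit, and hence the same value of the linear form. They are therefore the points of an affine subspace at which all the recorded vectors lie in $\mathcal C_m$. Parametrizing this subspace proves claim 1.

**Step II: First order.** Let $m=1$. Once the fit is fixed, the problem is to minimize a positively weighted sum of terms $|g_i-g_j-\text{const}|$ over the values $g_i$ of the season at the phases. By complementary slackness, the optimal set is defined by the normalization and by inequalities $g_i-g_j\le\text{const}$.

Group the phases whose differences are constant on this set. Its affine hull is cut out by the inequalities that hold with equality throughout, so there are $d+1$ groups. Each ordered pair of groups contributes at most one facet.

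**Step III: Rational periods.** If $T=a/b$, the dates have at most $a$ distinct phases, and the value of $g$ is fixed at one of them. ■

▶ **Corollary 7.4 (Classification).** Fix $N=1$, an irrational $T$, positive weights and orders with $m\ge2$. A set is an affine image of $\mathcal S(y)$, for some $M\ge m$ and $y\in\mathbb R^M$, if and only if it is an affine image of a moment body of order $m$. ◀

*Proof of Corollary 7.4:* Combine Theorems 7.1 and 7.3. For $m=2$, note that every polytope is an affine image of a standard simplex, which has an admissible description. ■

# Part II. Applications of the universality theorem

## 8 Synthetic applications

We now apply Theorem 7.1 to two explicit bodies. Throughout this section $N=1$, the period $T$ is irrational, and $\alpha,\beta>0$ are fixed.

### 8.1 A first test: uniqueness under noise

One might hope that the data constructed above are exceptional, and that a little noise restores uniqueness. For $m=2$ it does not.

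▶ **Corollary 8.1.** Let $m=2$ and $d\ge1$. For every sufficiently large $M$, there is a nonempty open set of data $y\in\mathbb R^M$ on which $\dim\mathcal S(y)\ge d$. ◀

*Proof of Corollary 8.1:* Theorem 7.1 gives $y^*$ such that $\mathcal S(y^*)$ is affinely isomorphic to $[0,1]^d$.

The fit is a proximal map of $y$, so it is $1$-Lipschitz. Since $\mathcal C_2$ is polyhedral, the problem of Step I in the proof of Theorem 7.3 becomes a linear program once the fit is fixed. The fit enters only through its right-hand side. For a linear program with fixed matrix and objective, the nonempty optimal sets are Lipschitz in the right-hand side for the Hausdorff distance [MS87]. So $y\mapsto\mathcal S(y)$ is Lipschitz.

Choose $d+1$ affinely independent points of $\mathcal S(y^*)$. For $y$ near $y^*$, the set $\mathcal S(y)$ contains points close to them, and these are still affinely independent. ■

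### 8.2 A second test: stability of a unique decomposition

The fit is always $1$-Lipschitz in the data. The next result shows how differently its two components can behave. It uses a chain of squarings of the kind familiar from error bounds in semidefinite programming [Stu00].

▶ **Corollary 8.2.** Let $m\ge3$ and $k\ge1$. For every sufficiently large $M$, there are $y,y'\in\mathbb R^M$ and $c>0$ such that $\mathcal S(y)$ is a single point, while
$$\operatorname{diam}\mathcal S(y+\tau y')\ge c\,\tau^{2^{-k}}\qquad\text{for all small }\tau>0 .$$
If $T$ is Diophantine, there is $a>0$ such that one can take $k=\lfloor M^a\rfloor$ for all large $M$. ◀

*Proof of Corollary 8.2:* For $\tau\in[0,1]$, put $x_0=\tau$ and define $P_\tau$ by the $k$ constraints
$$(1,\ x_i,\ x_{i-1},\ x_{i,3},\dots,x_{i,m-1})\in\mathcal C_m,\qquad i=1,\dots,k .$$
The variables $x_{i,l}$ are absent when $m=3$. All the variables lie in $[0,1]$, the size is at most $mk$, and $\tau$ enters only through $b_1$.

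A probability measure with zero second moment is $\delta_0$. By induction, $P_0=\{0\}$.

For general $\tau$, the measures $(1-\tau)\delta_0+\tau\delta_1$ give a point of $P_\tau$ with $x_k=\tau$. The Dirac masses at $\tau^{2^{-i}}$ give a point with $x_k=\tau^{2^{-k}}$. Hence $\operatorname{diam}P_\tau\ge\tau^{2^{-k}}-\tau$.

By Theorem 7.1 and Remark 7.2, there are data $y+\tau y'$ whose solution sets are translates of the images of $P_\tau$ under one injective linear map. This proves the inequality. The last claim follows from the polynomial bound on $M_0$. ■

## 9 Conclusions & Outlook

We set out to learn what the set of optimal seasonal-trend decompositions can look like. For derivative penalties with $m\ge2$, one station and an irrational period, Corollary 7.4 answers this up to affine images. The solution sets are as general as polytopes when $m=2$, and as general as moment bodies when $m\ge3$. This already happens for complete, equally spaced records, and for every choice of weights. The data that achieve it are constructed, and nothing is claimed about typical records.

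Several questions remain open.

1. Does universality hold for invertible temporal operators, such as the Matérn operators of [Gui22]? Our certificate is constant on intervals, which uses the constants in the null space.
2. Is the solution set a single point for almost all data when $m\ge3$?
3. How likely is non-uniqueness under a natural random model for the field?
4. With several stations and different spatial operators, can the affine image in Theorem 7.1 be made an isomorphism, and what replaces Theorem 7.3?
5. What is the shortest record that realizes a given body, in terms of the continued fraction of $T$?
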